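\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EQ}{\mathbb{E}_{\mathbb{Q}}}
\allowdisplaybreaks

\begin{document}
\begin{frontmatter}

\title{On Matching Exponential Bounds for the Upper Tail of the Block Counting Process of $\Lambda$-Coalescents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
De la Pe\~na type inequalities are known for a martingale associated with the number $N_t$ of blocks of a $\Lambda$-coalescent. We determine the upper tail of $N_t$ itself. For every probability measure $\Lambda$ on $[0,1)$ and every initial number of blocks, finite or infinite, we give an exponent $I$, obtained from the merger rates by a one-dimensional maximization, such that
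\[
e^{-I-C\sqrt I-C}\le \PP(N_t\ge n)\le e^{-I}
\]
for all possible levels $n$ and all $t\le1$. The constant $C$ is absolute, and no regularity of $\Lambda$ is assumed. We deduce a small-time law of the iterated logarithm when the rate $\Psi(b)$ of loss of blocks grows at least like a power of $b$ greater than one. When $\Psi$ is regularly varying with index $\alpha\in(1,2]$, we compute the rate function for upper large deviations. For the Beta$(2-\alpha,\alpha)$-coalescents, $1<\alpha<2$, we cover all moderate and large upper deviations at small times and find the constant in the law of the iterated logarithm.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $\Lambda$ be a probability measure on $[0,1)$, and let $N=(N_t)_{t\ge0}$ count the blocks of the $\Lambda$-coalescent of Pitman \cite{p} and Sagitov \cite{s}. This Markov chain jumps from $b$ to $b-k+1$ at rate
\[
q_{b,k}=\binom bk\int y^{k-2}(1-y)^{b-k}\Lambda(dy),\qquad 2\le k\le b.
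\]
We write $\PP_m$ for its law when $N_0=m\le\infty$, and $\PP=\PP_\infty$. If the infinite coalescent is restricted to $\{1,\dots,m\}$, its number of blocks has law $\PP_m$ and increases to $N_t$ as $m\to\infty$. With $b$ blocks present, blocks are lost at mean rate
\[
\Psi(b)=\int\big((1-y)^b-1+by\big)\frac{\Lambda(dy)}{y^2}.
\]
We use this formula for all real $b\ge1$, and extend such integrands to $y=0$ by continuity. The coalescent comes down from infinity, that is, $N_t<\infty$ for all $t>0$ $\PP$-a.s., exactly when $\int^\infty db/\Psi(b)<\infty$ (Schweinsberg \cite{sch}). In that case $v_t$ is defined by $t=\int_{v_t}^\infty db/\Psi(b)$.

The typical size of $N_t$ is known in complete generality.

\begin{theorem}[Berestycki, Berestycki and Limic \cite{bbl}; see also \cite{lt}]\label{lln}
If the coalescent comes down from infinity, then $N_t/v_t\to1$ $\PP$-a.s. as $t\downarrow0$.
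\end{theorem}

Fluctuations have been found under a regularity assumption.

\begin{theorem}[Limic and Talarczyk \cite{lt}]\label{clt}
Suppose that, near $0$, $\Lambda$ has a density asymptotic to $Ay^{1-\alpha}$, where $A>0$ and $1<\alpha<2$. Then $t^{-1/\alpha}(N_t/v_t-1)$ converges in law, as $t\downarrow0$, to a totally skewed $\alpha$-stable variable.
\end{theorem}

The proof in \cite{lt} uses the martingale $M$ obtained by compensating $-\int dN_u/v_u$. Liu, Ulyanov and Wang \cite{luw} carried inequalities of de la Pe\~na type \cite{d} over to point processes and applied them to $M$.

\begin{theorem}[Liu, Ulyanov and Wang \cite{luw}]
If $\Lambda(\{0\})=0$ and the coalescent comes down from infinity, then for $x,a>0$,
\[
\PP\Big(M_t\ge x,\ \sum_{u\le t}|\Delta M_u|^2\le a\ \text{ for some }t>0\Big)\le\Big(1+\frac xa\Big)^ae^{-x}.
\]
\end{theorem}

This raises the question of the correct exponential inequality for $N$ itself. A shortage of blocks can be caused by a few large mergers, so in general it is not exponentially unlikely (Remark \ref{lower}). We therefore study
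\begin{equation}\label{goal}
\PP_m(N_t\ge n).
\end{equation}
A Gaussian bound in terms of $\langle M,M\rangle$ would not give the right answer. In the setting of Theorem \ref{clt}, $\langle M,M\rangle_t$ is of order $t$, whereas $-\log\PP(N_t\ge2v_t)$ turns out to be of order $t^{-1/(\alpha-1)}$, which is much larger than $1/t$.

The closest earlier results concern Kingman's coalescent, $\Lambda=\delta_0$. Angel, Berestycki and Limic \cite{abl} gave an exponential bound in this case, and Depperschmidt, Pfaffelhuber and Scheuringer \cite{dps} proved a large deviation principle. Sagitov and France \cite{sf} extended the latter to pure death processes with regularly varying rates. In these models the hitting times are sums of independent exponential variables, a property which is lost when mergers can be multiple. V\'echambre \cite{ve} studies large deviations of the absorption time of Beta-coalescents when that time tends to infinity, which is a different regime. To our knowledge, the small-time exponent of \eqref{goal} has not been determined even for the Beta$(2-\alpha,\alpha)$-coalescents with $1<\alpha<2$.

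We define an exponent $I=I_m(n,t)$ directly from the rates $q_{b,k}$ and prove that
\[
I\le-\log\PP_m(N_t\ge n)\le I+C\sqrt I+C,\qquad t\le1,
\]
with one constant $C$ for all $\Lambda$, $m$ and $n\le m$. Thus, for $t\le 1$, every question about the logarithmic asymptotics of a vanishing upper tail becomes a deterministic computation.

The upper bound comes from an exponential supermartingale. For the lower bound we use Cram\'er's change of measure. As in the estimates of Jain and Pruitt \cite{jp} for subordinators, the variance of the tilted jumps is at most twice their entropy. Here, however, the increments are neither independent nor homogeneous. What replaces these properties is a consequence of sampling consistency: the entropy rate of the tilt is monotone in the number of blocks, up to a controlled error. This makes the log-likelihood ratio concentrate.

Section 2 contains the two-sided bound and a law of the iterated logarithm. Section 3 evaluates both under regular variation. The letter $C$ stands for a positive constant whose value may change. It is absolute in Section 2 and may depend on $\Lambda$ in Section 3.

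\section{The main results and their proofs}

Put $q_1=0$, $\Phi_1=0$ and, for $b\ge2$,
\[
q_b=\sum_{k=2}^bq_{b,k},\qquad \Phi_b(s)=\sum_{k=2}^bq_{b,k}\big(1-(1-s)^{k-1}\big),\quad 0\le s\le1 .
\]
Then $\Phi_b$ is a concave increasing bijection from $[0,1]$ to $[0,q_b]$, and $\Phi_b'(0)=\Psi(b)$. For $\lambda\ge0$ let
\[
s_b(\lambda)=\Phi_b^{-1}(\lambda\wedge q_b),\qquad \theta_b(\lambda)=-\log\big(1-s_b(\lambda)\big)\in[0,\infty].
\]
On $[0,q_b)$ the function $\theta_b$ is finite, continuous, increasing and convex, and $\theta_b(0)=0$. Hence
\begin{equation}\label{star}
\theta_b(\kappa\lambda)\le\kappa\,\theta_b(\lambda),\qquad 0<\kappa\le1,\ \lambda\ge0.
\end{equation}
For integers $1\le n\le m$, with $m=\infty$ allowed, define
\begin{equation}\label{defI}
I_m(n,t)=\sup_{0\le\lambda\le q_n}\Big\{\lambda t-\sum_{j=n+1}^m\theta_j(\lambda)\Big\}.
\end{equation}
Our main theorem says that this is the exponent of \eqref{goal}.

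\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. Let $\Lambda$ be any probability measure on $[0,1)$, let $2\le n\le m\le\infty$ with $n$ finite, and let $t>0$. Then, with $I=I_m(n,t)$,
\[
\exp\big\{-I-C\sqrt{(1+t)I}-C(1+t)\big\}\le\PP_m(N_t\ge n)\le \exp\{-I\}.
\]
\end{theorem}

\begin{proof}
Until Step 7, $m$ is finite and $0\le\lambda\le q_m$. We write $s_b=s_b(\lambda)$, $\theta_b=\theta_b(\lambda)$ and $z_b=1-s_b$. Sums over $k$ run over $2\le k\le b$, and $(\mathcal F_t)$ is the natural filtration of $N$.

\emph{Step 1. Consequences of consistency.}
The binomial theorem gives $\sum_kk(k-1)q_{b,k}=b(b-1)$. Therefore
\begin{equation}\label{pair}
q_b\le b^2,\qquad \sum_kq_{b,k}(k/b)^2\le2 .
\end{equation}
The definition of the rates also gives $q_{b-1,k}=\frac{b-k}bq_{b,k}+\frac{k+1}bq_{b,k+1}$. So, for every function $f$ with $f(1)=0$,
\begin{equation}\label{cons}
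\sum_{k=2}^{b-1}q_{b-1,k}f(k)=\sum_{k=2}^bq_{b,k}\Big[\Big(1-\frac kb\Big)f(k)+\frac kbf(k-1)\Big].
\end{equation}
Take $f(k)=1-(1-s)^{k-1}$. Since $q_{b,2}>0$ and $k\le2(k-1)$, we get, for $0<s\le1$,
\[
0<\Phi_b(s)-\Phi_{b-1}(s)=\frac sb\sum_kq_{b,k}\,k(1-s)^{k-2}\le\frac{2s}b\Phi_b'(s).
\]
At $s=1$ the difference is $2q_{b,2}/b$, so
\begin{equation}\label{qmon}
(1-2/b)\,q_b\le q_{b-1}<q_b .
\end{equation}
By concavity, $\Phi_b((1-2/b)s)\le\Phi_b(s)-\frac{2s}b\Phi_b'(s)\le\Phi_{b-1}(s)\le\Phi_b(s)$. Taking $s=s_{b-1}$ gives $(1-2/b)s_{b-1}\le s_b\le s_{b-1}$ for $b\ge3$. In other words,
\begin{equation}\label{smon}
s_b\text{ is nonincreasing and }b(b-1)s_b\text{ is nondecreasing in }b\ge2 .
\end{equation}

\emph{Step 2. The upper bound.}
Put
\[
g(b)=\prod_{j=b+1}^mz_j,\qquad \rho_{b,k}=z_bz_{b-1}\cdots z_{b-k+2},\qquad a_{b,k}=z_b^{k-1}.
\]
Then $g(b-k+1)=\rho_{b,k}\,g(b)$, and $\rho_{b,k}\le a_{b,k}$ by \eqref{smon}. By the choice of $s_b$,
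\begin{equation}\label{level}
\sum_kq_{b,k}(1-a_{b,k})=\lambda\wedge q_b .
\end{equation}
Let $\tilde g(b)=g(b)\mathbf 1_{\{q_b\ge\lambda\}}$. We have
\[
\sum_kq_{b,k}\big(\tilde g(b-k+1)-\tilde g(b)\big)\le-\lambda\tilde g(b).
\]
Indeed, this follows from \eqref{level} if $q_b\ge\lambda$, and both sides vanish otherwise. Thus $e^{\lambda t}\tilde g(N_t)$ is a nonnegative supermartingale starting from $1$. Set
\[
X_t=X^\lambda_t=\lambda t+\log g(N_t)=\lambda t-\sum_{j=N_t+1}^m\theta_j(\lambda).
\]
The maximal inequality for nonnegative supermartingales yields
\begin{equation}\label{ville}
\PP_m\big(X^\lambda_t\ge x,\ q_{N_t}\ge\lambda\ \text{ for some }t>0\big)\le e^{-x}.
\end{equation}
For $\lambda\le q_n$ and $x=\lambda t-\sum_{j=n+1}^m\theta_j$, this event contains $\{N_t\ge n\}$. Optimizing over $\lambda$ proves the upper bound.

\emph{Step 3. Monotonicity of the entropy rate.}
Let $b_0=\max\{b\ge1:q_b\le\lambda\}$. For $b\ge2$ we have $z_b>0$ if and only if $b>b_0$. The function $\eta(x)=1-x+x\log x$ is convex and decreases from $1$ to $0$ on $[0,1]$. Define
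\[
h_b=\lambda+\sum_kq_{b,k}\,a_{b,k}\log a_{b,k},\qquad b\ge b_0 ,
\]
where $0\log0=0$. Then $h_{b_0}=\lambda$, and \eqref{level} shows that $h_b=\sum_kq_{b,k}\eta(a_{b,k})\in[0,\lambda]$ for $b>b_0$. We claim that
\begin{equation}\label{hmon}
h_b\le h_{b-1},\qquad b>b_0 .
\end{equation}
Only $b\ge b_0+2$ needs an argument. Put $w=z_{b-1}\in(0,1]$ and
\[
\bar a_k=\Big(1-\frac kb\Big)w^{k-1}+\frac kb\,w^{k-2}.
\]
By \eqref{cons} with $f(k)=1-w^{k-1}$, and by \eqref{level} at $b-1$ and $b$,
\begin{equation}\label{means}
\sum_kq_{b,k}(\bar a_k-a_{b,k})=0 .
\end{equation}
Next apply \eqref{cons} to $f(k)=\eta(w^{k-1})$ and use the convexity of $\eta$ twice. As $\eta'(a_{b,k})=-(k-1)\theta_b$, we obtain
\begin{equation}\label{tangent}
h_{b-1}\ge\sum_kq_{b,k}\eta(\bar a_k)\ge h_b-\theta_b\sum_kq_{b,k}(k-1)(\bar a_k-a_{b,k}).
\end{equation}
We finish with the classical single-crossing argument. The function
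\[
\log\frac{\bar a_k}{a_{b,k}}=(k-1)\log\frac w{z_b}+\log\Big(1+\frac kb\Big(\frac1w-1\Big)\Big)
\]
is concave in the real variable $k\in[1,b]$ and is nonnegative at $k=1$. So the set where it is nonnegative is an interval $[1,k_0]$, and $(k-k_0)(\bar a_k-a_{b,k})\le0$ for all $k$. By \eqref{means}, we may replace $k-1$ by $k-k_0$ in the last sum of \eqref{tangent}. That sum is therefore nonpositive, which proves \eqref{hmon}.

\emph{Step 4. The error in replacing $\rho_{b,k}$ by $a_{b,k}$.}
We show that, for $b\ge b_0$,
\begin{equation}\label{err}
r_b:=\sum_kq_{b,k}\big[(a_{b,k}-\rho_{b,k})+(\eta(\rho_{b,k})-\eta(a_{b,k}))\big]\le C\big(1+\sqrt{h_b}\big).
\end{equation}
Both differences in the bracket lie in $[0,1]$. They vanish if $b=b_0$ or $k=2$. By \eqref{pair}, the terms with $k>b/2$ contribute at most $16$.

Let $b>b_0$ and $3\le k\le b/2$, and write $a=a_{b,k}=e^{-x}$ and $\rho=\rho_{b,k}$, so that $x=(k-1)\theta_b$. For $0\le i\le k-2$, \eqref{smon} gives
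\[
0\le z_b-z_{b-i}\le s_b\big((1-k/b)^{-2}-1\big)\le 6s_bk/b .
\]
Since $s_b\le\theta_b$ and $k-2\ge(k-1)/2$, telescoping the product gives
\[
a-\rho\le6\,\frac kb\,(k-1)s_bz_b^{k-2}\le6\,\frac kb\,xe^{-x/2}.
\]
The average of $-\log$ over $[\rho,a]$ is at most its average $1+x$ over $[0,a]$. Hence $\eta(\rho)-\eta(a)\le(a-\rho)(1+x)$, and the bracket in \eqref{err} is at most
\[
6\,\frac kb\,x(2+x)e^{-x/2}\le C\,\frac kb\,\sqrt{\eta(e^{-x})}.
\]
The last inequality holds because $\eta(e^{-x})=1-(1+x)e^{-x}$ is increasing and is asymptotic to $x^2/2$ at $0$. The Cauchy--Schwarz inequality and \eqref{pair} now give \eqref{err}.

\emph{Step 5. Concentration under the tilted law.}
Let $\QQ=\QQ^\lambda$ be the law of the chain which starts at $m$ and jumps from $b$ to $b-k+1$ at rate $q_{b,k}\rho_{b,k}$. It stays in $\{b_0,\dots,m\}$. Its density with respect to $\PP_m$ on $\mathcal F_t$ is $e^{L_t}$, where
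\[
L_t=\log g(N_t)+\int_0^t\sum_kq_{N_u,k}(1-\rho_{N_u,k})\,du .
\]
By \eqref{level},
\begin{equation}\label{LX}
L_t\le X_t+\int_0^tr_{N_u}\,du\qquad\QQ\text{-a.s.}
\end{equation}
Put
\[
H_t=\EQ\int_0^th_{N_u}\,du,\qquad D_t=\sqrt{(1+t)(t+H_t)} .
\]
We shall prove that
\begin{equation}\label{conc}
\EQ|X_t-H_t|+\EQ(L_t-H_t)^+\le CD_t .
\end{equation}
First, \eqref{err} and the Cauchy--Schwarz inequality give
\begin{equation}\label{rint}
\EQ\int_0^tr_{N_u}\,du\le C\big(t+\sqrt{tH_t}\big)\le CD_t .
\end{equation}
Let $Z$ be the $\QQ$-martingale obtained by compensating the jumps of $X$, and write
\[
X_t=\int_0^th_{N_u}\,du+R_t .
\]
The drift of $X$ in state $b$ is $\lambda+\sum_kq_{b,k}\rho_{b,k}\log\rho_{b,k}$. It differs from $h_b$ by at most $r_b$, because $\rho\log\rho-a\log a=\eta(\rho)-\eta(a)-(a-\rho)$. Thus $|R_t-Z_t|\le\int_0^tr_{N_u}du$. Moreover $\rho\log^2\rho\le2\eta(\rho)$ on $[0,1]$, so
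\[
\EQ\langle Z,Z\rangle_t\le2\,\EQ\int_0^t(h_{N_u}+r_{N_u})\,du\le C(t+H_t).
\]
By Doob's inequality and \eqref{rint},
\begin{equation}\label{Rsup}
\EQ\sup_{u\le t}|R_u|\le CD_t .
\end{equation}

Now take an independent copy $(N',X',R')$ of $(N,X,R)$ under $\QQ$. We compare the two by the last-passage argument of \cite[Lemma 10]{bbl}. Suppose $X_t>X'_t$, and let $\tau=\sup\{u\le t:X_u\le X'_u\}$. For $\tau<u\le t$ we have $g(N_u)>g(N'_u)$, hence $N_u>N'_u$, hence $h_{N_u}\le h_{N'_u}$ by \eqref{hmon}. Choose times $u_i\le\tau$ with $u_i\to\tau$ and $X_{u_i}\le X'_{u_i}$. Then
\[
X_t-X'_t\le\int_{u_i}^t(h_{N_u}-h_{N'_u})\,du+2\sup_{u\le t}|R_u|+2\sup_{u\le t}|R'_u| ,
\]
and the integral has a nonpositive limit. By symmetry and \eqref{Rsup}, $|X_t-X'_t|$ has mean at most $CD_t$. Jensen's inequality gives $\EQ|X_t-\EQ X_t|\le CD_t$. Also $|\EQ X_t-H_t|=|\EQ R_t|\le CD_t$. Together with \eqref{LX} and \eqref{rint}, this proves \eqref{conc}.

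\emph{Step 6. The lower bound.}
Let $A=\{N_t\ge n\}$, $0<p<1$ and
\[
I^*=\sup_{0\le\lambda\le q_n}\Big\{\lambda t-\sum_{j=n}^m\theta_j(\lambda)\Big\}\in[0,I_m(n,t)] .
\]
We can choose $\lambda\in[0,q_n]$ so that
\begin{equation}\label{choice}
\QQ(A)\ge1-p,\qquad H_t\le I^*+CD_t/p .
\end{equation}
If $\PP_m(A)\ge1-p$, take $\lambda=0$, for which $\QQ=\PP_m$ and $H_t=0$. Otherwise note that the tilted rates, and hence $\QQ^\lambda(A)$, are continuous in $\lambda$. At $\lambda=q_n$ we have $b_0=n$ and $\QQ^\lambda(A)=1$. So some $\lambda$ gives $\QQ(A^c)=p$. On $A^c$ we have $X_t\le I^*$, whence $p(H_t-I^*)\le\EQ|X_t-H_t|$. Now \eqref{choice} follows from \eqref{conc}.

The second part of \eqref{choice} is a quadratic inequality for $\sqrt{t+H_t}$. Solving it gives
\begin{equation}\label{Dbound}
D_t\le\sqrt{(1+t)(t+I^*)}+C(1+t)/p .
\end{equation}
Take $p=1/2$. By Jensen's inequality, \eqref{conc} and \eqref{choice},
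\[
\PP_m(A)\ge\EQ\big[e^{-L_t}\mathbf 1_A\big]\ge\tfrac12\exp\big\{-H_t-2\,\EQ(L_t-H_t)^+\big\}\ge\tfrac12e^{-I^*-CD_t}.
\]
In view of \eqref{Dbound}, this is the lower bound.

\emph{Step 7. The case $m=\infty$.}
As $m\to\infty$, $\PP_m(N_t\ge n)$ increases to $\PP(N_t\ge n)$. For finite $m$, the functions maximized in \eqref{defI} are continuous on $[0,q_n]$ by \eqref{qmon}, and they decrease in $m$. The sets on which they are at least $\lim_mI_m(n,t)$ are nonempty, compact and nested, so they have a common point. Therefore
\begin{equation}\label{Ilim}
I_m(n,t)\downarrow I_\infty(n,t),
\end{equation}
and both bounds pass to the limit.
\end{proof}

\begin{remark}\rm
The square root in Theorem \ref{main} cannot be replaced by a term of smaller order. Let $\Lambda=\delta_y$ with $0<y<1$, put $\mu=t/y^2$ and $n=\lceil me^{-\mu y/2}\rceil$, and let $m\to\infty$. Since $\Phi_b(u/b)\to y^{-2}(1-e^{-uy})$, we have $b\theta_b(\lambda)\to-y^{-1}\log(1-\lambda y^2)$ for $\lambda<y^{-2}$. By concavity,
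\[
I_m(n,t)\to \bar I:=\sup_{0\le a<1}\Big\{a\mu+\frac\mu2\log(1-a)\Big\}=\frac\mu2(1-\log2).
\]
On the other hand, $N_t/m$ converges in law to $(1-y)^Y$, where $Y$ is Poisson with mean $\mu$. Use $-y/\log(1-y)\le1-y/2$ and Markov's inequality for $2^{-Y}$ to get
\[
\limsup_{m\to\infty}\PP_m(N_t\ge n)\le\Pr\Big(Y\le\frac\mu2\Big(1-\frac y2\Big)\Big)\le\exp\Big\{-\bar I-\frac{\log2}4\sqrt{t\mu}\Big\}.
\]
The correction is a fixed multiple of $\sqrt{t\bar I}$. Taking $t=1$ and $y\to0$ proves the claim. Taking $y=1/2$ and $t\to\infty$ shows that the error must also depend on $t$.
\end{remark}

We record two by-products of the proof of Theorem \ref{main}.

\begin{proposition}\label{prop}
(a) If the coalescent comes down from infinity, then \eqref{ville} also holds for $m=\infty$ and every $\lambda\ge0$.

(b) Let $3\le n\le m<\infty$, $0<t\le1$, $0<p<1$ and $\ell\ge\max\{1,\frac n{n-2}I_m(n-1,t)\}$. There is a law $\QQ$, with density $e^{L_u}$ with respect to $\PP_m$ on each $\mathcal F_u$, such that
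\[
\QQ(N_t\ge n)\ge1-p,\qquad\EQ(L_t-\ell)^+\le C_p\sqrt\ell,
\]
and $\EQ L_u^+\le C_p\sqrt{u\ell/t}$ for $0<u\le t/\ell$. The constant $C_p$ depends only on $p$.
\end{proposition}

\begin{proof}
(a) At each time $t>0$, the restriction to $\{1,\dots,m\}$ has exactly $N_t$ blocks for all large $m$, and truncating the sum at $m$ can only increase $X^\lambda_t$. So the event for $m=\infty$ is contained in the lower limit of the events for finite $m$. Apply Fatou's lemma.

(b) Take $\QQ$ from Step 6. By \eqref{qmon} and by \eqref{star} with $\kappa=1-2/n$, we have $\kappa I^*\le I_m(n-1,t)$, so $I^*\le\ell$. Then \eqref{Dbound} and \eqref{choice} give $D_t\le C_p\sqrt\ell$ and $H_t\le\ell+C_p\sqrt\ell$. The bound for $L_t$ follows from \eqref{conc}. By \eqref{hmon}, $h_{N_u}$ is nondecreasing in $u$. Hence $H_u\le(u/t)H_t\le C_pu\ell/t$, and \eqref{conc} at time $u$ gives the bound for $L_u$.
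\end{proof}

From now on $I(n,t)=I_\infty(n,t)$. This function is nondecreasing in $n$. Our second theorem shows that it also measures the largest excess of blocks along a path.

\begin{theorem}\label{lil}
If the coalescent comes down from infinity, then $\PP$-a.s.
\[
\limsup_{t\downarrow0}\frac{I(N_t,t)}{\log\log N_t}\le1\le\limsup_{t\downarrow0}\frac{I(N_t,t)}{\log\log(1/t)} .
\]
If $\liminf_{b\to\infty}\log\Psi(b)/\log b>1$, then both upper limits equal $1$.
\end{theorem}

\begin{proof}
Fix $0<\kappa<1$ and let $\lambda_i=\kappa^{-i}$. By Proposition \ref{prop}(a) and the Borel--Cantelli lemma, there is a.s. an $i_0\ge2$ such that
\[
X^{\lambda_i}_t<\kappa^{-1}\log i\qquad\text{whenever }i\ge i_0,\ t>0,\ \lambda_i\le q_{N_t}.
\]
Let $\lambda\le q_{N_t}$. If $\lambda<\lambda_{i_0}$, then $X^\lambda_t\le\lambda_{i_0}t$. Otherwise $\lambda_i\le\lambda<\lambda_{i+1}$ for some $i\ge i_0$, and \eqref{star} gives
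\[
X^\lambda_t\le(\lambda/\lambda_i)X_t^{\lambda_i}\le\kappa^{-2}\log i .
\]
Here $i\le2\log N_t/\log(1/\kappa)$ by \eqref{pair}. Taking the supremum over $\lambda$ shows that the first upper limit is at most $\kappa^{-2}$. Let $\kappa\uparrow1$.

For the second inequality, fix $0<\varepsilon<1/4$ and $0<p<1$. Put
\[
t_k=k^{-k},\qquad n_k=\min\{n:I(n,t_k)\ge(1-4\varepsilon)\log k\},\qquad A_k=\{N_{t_k}\ge n_k\}.
\]
The lower bound of Theorem \ref{main} and $N_t<\infty$ imply that $I(n,t)\to\infty$ as $n\to\infty$, so $n_k$ is finite. Also $n_k\to\infty$, since $I(n,t)\le n^2t$. As $\log\log(1/t_k)\sim\log k$ and $\varepsilon$ is arbitrary, it suffices to show that a.s. infinitely many $A_k$ occur.

Let $K$ be large. By \eqref{Ilim}, there is a finite $m$ such that Proposition \ref{prop}(b) applies, for every $K<k\le2K$, with $n=n_k$, $t=t_k$ and $\ell=(1-3\varepsilon)\log k$. Fix such a $k$, let $\QQ$ be the resulting law, and put
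\[
\pi_k=\PP_m(A_k\mid\mathcal F_{t_{k+1}}),\quad G_k=\{\pi_k<k^{\varepsilon-1}\},\quad B_k=A_k\cap\{L_{t_k}\le(1-2\varepsilon)\log k\}.
\]
Below, $o(1)$ refers to $K\to\infty$ and is uniform in $k$ and $m$. Markov's inequality gives $\QQ(B_k)\ge1-p-o(1)$. Moreover,
\[
\QQ(G_k\cap B_k)\le k^{1-2\varepsilon}\,\PP_m(G_k\cap A_k)\le k^{-\varepsilon}.
\]
Hence $\QQ(G_k)\le p+o(1)$. Since $G_k\in\mathcal F_u$ for $u=t_{k+1}\le t_k/k$,
\[
\PP_m(G_k^c)\ge\EQ\big[e^{-L_u}\mathbf 1_{G_k^c}\big]\ge\QQ(G_k^c)-\EQ L_u^+\ge1-p-o(1).
\]
So, for large $K$, with $\PP_m$-probability at least $1-4p$ at most half of the events $G_k$, $K<k\le2K$, occur. In that case $\sum_k\pi_k\ge(2K)^\varepsilon/4$. By successive conditioning and $(1-\pi)e^\pi\le1$, the product $\prod_{K<k\le2K}\mathbf 1_{A_k^c}e^{\pi_k}$ has $\PP_m$-mean at most $1$. Using monotonicity in $m$, we conclude that
\[
\PP\Big(\bigcap_{K<k\le2K}A_k^c\Big)\le\PP_m\Big(\bigcap_{K<k\le2K}A_k^c\Big)\le4p+e^{-(2K)^\varepsilon/4}.
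\]
Since $p$ is arbitrary, the left side tends to $0$. Thus a.s. infinitely many $A_k$ occur.

Under the additional assumption, $b^{1+\delta}\le\Psi(b)\le b^2$ for some $\delta>0$ and all large $b$. Then $\log\log v_t\sim\log\log(1/t)$, and Theorem \ref{lln} shows that the two denominators are equivalent.
\end{proof}

\section{Application}

We now assume that $\Psi$ is regularly varying at infinity with index $\alpha\in(1,2]$; see \cite{bgt} for the standard facts used below. Every $\Lambda$ with an atom at $0$ satisfies this with $\alpha=2$. For some statements we need the stronger condition
\begin{equation}\label{power}
\Psi(b)\sim cb^\alpha\quad(b\to\infty),\qquad c>0,\quad1<\alpha<2 .
\end{equation}
It holds in the setting of Theorem \ref{clt} by \cite[Lemma 2.5]{lt}. For the Beta$(2-\alpha,\alpha)$-coalescent, $c=1/((\alpha-1)\Gamma(\alpha+1))$.

Let
\[
\varphi(s)=\frac{s-s^\alpha}{1-s}=\alpha\int_0^1\big(w+(1-w)s\big)^{\alpha-1}dw-1 .
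\]
This is a concave increasing bijection from $[0,1)$ to $[0,\alpha-1)$. For $x>1$ define
\[
J_\alpha(x)=-x\log(1-\sigma)-x^\alpha\varphi(\sigma),
\]
where $\sigma\in(0,1)$ solves
\begin{equation}\label{sigma}
x^{\alpha-1}=\frac{\alpha-1}\alpha\,\varphi(\sigma)^{1/\alpha-1}\int_0^\sigma\frac{ds}{(1-s)\varphi(s)^{1/\alpha}} .
\end{equation}
The proof below shows that there is exactly one solution.

\begin{theorem}\label{ldp}
Let $\Psi$ be regularly varying with index $\alpha\in(1,2]$. Let $n=n(t)$ be integers and $x=n/v_t$. Then, as $t\downarrow0$,
\[
-\log\PP(N_t\ge n)\sim I(n,t)\sim v_tJ_\alpha(x)
\]
in each of the following cases:

(i) $x$ stays in a compact subset of $(1,\infty)$;

(ii) \eqref{power} holds and $(x-1)t^{-1/\alpha}\to\infty$.

\noindent Moreover, for $1<\alpha<2$,
\begin{equation}\label{near1}
J_\alpha(1+\varepsilon)\sim\beta_\alpha\,\varepsilon^{\alpha/(\alpha-1)}\quad(\varepsilon\downarrow0),\qquad
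\beta_\alpha=\frac{\alpha-1}\alpha\Big(\frac{\alpha^2-1}\alpha\Big)^{1/(\alpha-1)} .
\end{equation}
\end{theorem}

\begin{proof}
By Theorem \ref{main}, the first assertion follows once we know that $I(n,t)\sim v_tJ_\alpha(x)\to\infty$. Passing to subsequences, we may assume that either $\liminf x>1$ or $x\to1$.

\emph{Step 1. A variational formula for $J_\alpha$.}
For $0\le p<\alpha-1$ let $\Theta(p)=-\log(1-\varphi^{-1}(p))$. This function is strictly convex, and $\Theta(p)\sim p$ at $0$. Put
\[
G(p)=\int_1^\infty\Theta(pw^{-\alpha})\,dw=\frac{p^{1/\alpha}}\alpha\int_0^p\Theta(y)y^{-1-1/\alpha}\,dy .
\]
Differentiating the two expressions gives, for $p=\varphi(\sigma)$,
\[
G'(p)=\frac{p^{1/\alpha-1}}\alpha\int_0^\sigma\frac{ds}{(1-s)\varphi(s)^{1/\alpha}},\qquad\alpha pG'(p)=G(p)+\Theta(p).
\]
So $G'$ increases strictly and continuously from $1/(\alpha-1)$ to $\infty$. With $\xi=x^{\alpha-1}/(\alpha-1)$, equation \eqref{sigma} reads $G'(p)=\xi$ and has a unique solution. At this solution $p\xi-G(p)=\Theta(p)-px^{\alpha-1}$. Therefore
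\begin{equation}\label{var}
J_\alpha(x)=xG^*(\xi),\qquad G^*(\xi):=\sup_{0\le p<\alpha-1}\{p\xi-G(p)\}>0 .
\end{equation}

\emph{Step 2. Asymptotics of $\Phi_b$.}
Let
\[
\Psi_b(s)=\int\big((1-sy)^b-1+bsy\big)\frac{\Lambda(dy)}{y^2},\qquad\psi(u)=\int(e^{-uy}-1+uy)\frac{\Lambda(dy)}{y^2}.
\]
The binomial theorem gives
\begin{equation}\label{exact}
(1-s)\Phi_b(s)=s\Psi(b)-\Psi_b(s).
\end{equation}
For $b\ge1$ and $0\le w\le b$,
\[
0\le e^{-w}-(1-w/b)^b\le w^2e^{-w}/b\le2(e^{-w}-1+w)/b .
\]
Consequently
\begin{equation}\label{psi}
(1-2/b)\,\psi(bs)\le\Psi_b(s)\le\psi(bs).
\end{equation}
In particular $\Psi\sim\psi$, and $\Phi_b(s)/\Psi(b)\to\varphi(s)$ for $0\le s<1$. Since $\Phi_b(s)\le q_b\le\Phi_b(s)/s$, letting $s\uparrow1$ shows that $q_b/\Psi(b)\to\alpha-1$.

Fix $0<p<\alpha-1$. It follows that $\theta_j(p\Psi(n))\to\Theta(pw^{-\alpha})$ when $n\to\infty$ and $j/n\to w\ge1$. In particular $\theta_j(p\Psi(j))$ is bounded for large $j$. By \eqref{star} and the concavity of $\Phi_j$, for large $j$ we have
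\begin{equation}\label{dom}
\lambda/\Psi(j)\le s_j(\lambda)\le\theta_j(\lambda)\le C\lambda/\Psi(j),\qquad0\le\lambda\le p\Psi(j),
\end{equation}
where $C$ also depends on $p$. Potter's bounds and dominated convergence yield
\begin{equation}\label{Glim}
\frac1n\sum_{j>n}\theta_j(p\Psi(n))\to G(p).
\end{equation}
By monotonicity, the convergence is uniform on compact subsets of $[0,\alpha-1)$. Finally, write
\[
\frac{I(n,t)}n=\sup_{0\le p\le q_n/\Psi(n)}f_t(p),\qquad f_t(p)=\frac1n\Big(p\Psi(n)t-\sum_{j>n}\theta_j(p\Psi(n))\Big).
\]

\emph{Step 3. The case $\liminf x>1$.}
Karamata's theorem gives $t\sim v_t/((\alpha-1)\Psi(v_t))$. Hence $t\Psi(n)/n\sim\xi$ in both cases (i) and (ii). Fix $0<\kappa<1$. By \eqref{Glim},
\[
f_t(p)=p\xi-G(p)+o(\xi)\qquad\text{uniformly for }0\le p\le\kappa(\alpha-1).
\]
Both $f_t(p)$ and $p\xi-G(p)$ are concave and vanish at $0$. So the supremum of each over this interval is at least $\kappa-o(1)$ times its full supremum. Also $G^*(\xi)/\xi$ is positive and nondecreasing for $\xi>1/(\alpha-1)$, so it stays bounded away from $0$. Letting $\kappa\uparrow1$, we get $I(n,t)\sim nG^*(\xi)=v_tJ_\alpha(x)\to\infty$.

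\emph{Step 4. The case $x\to1$.}
We are now in case (ii), and
\begin{equation}\label{vt}
v_t\sim((\alpha-1)ct)^{-1/(\alpha-1)} .
\end{equation}
Put $\varepsilon=x-1$ and $\delta=\varepsilon^{1/(\alpha-1)}$. The assumption on $x$ says that $n\delta^\alpha\to\infty$. In particular $n\delta\to\infty$ and $n\varepsilon\to\infty$.

Fix $y>0$. Let $p=y\delta$, $\lambda=p\Psi(n)$ and $p_j=\lambda/\Psi(j)$ for $j>n$. By \eqref{dom}, applied with a fixed value in place of $p$, we have $p_j\le s_j\le Cp_j$. By \eqref{exact}, $s_j-p_j+p_js_j=\Psi_j(s_j)/\Psi(j)$. Hence, uniformly in $j>n$,
\[
\theta_j-p_j=\frac{\Psi_j(s_j)}{\Psi(j)}+O(p_j^2).
\]
Since $\psi(u)\le Cu^\alpha$ for all $u\ge0$, \eqref{psi} shows that the right side is $O(p_j^\alpha)$. In particular $s_j\sim p_j$. When $j/n$ is bounded, $js_j\to\infty$, and then \eqref{psi} and $\alpha<2$ give
\[
\theta_j-p_j\sim p_j^\alpha\sim p^\alpha(n/j)^{\alpha^2}.
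\]
By dominated convergence, $\sum_{j>n}(\theta_j-p_j)\sim np^\alpha/(\alpha^2-1)$. Comparing a sum with an integral, we also have
\[
\lambda t-\sum_{j>n}p_j=p\Psi(n)\int_{v_t}^n\frac{db}{\Psi(b)}+O(p)\sim pn\varepsilon .
\]
Therefore
\begin{equation}\label{mod}
\delta^{-\alpha}f_t(y\delta)\to y-\frac{y^\alpha}{\alpha^2-1}.
\end{equation}
The functions on the left are concave in $y$, and the limit tends to $-\infty$ as $y\to\infty$. So their suprema converge to the maximum of the limit, which is $\beta_\alpha$. Thus $I(n,t)\sim\beta_\alpha n\delta^\alpha\to\infty$.

For $\alpha<2$ we have $\Theta(p)-p\sim p^\alpha$, so $G(p)-p/(\alpha-1)\sim p^\alpha/(\alpha^2-1)$ as $p\downarrow0$. Also $\xi-1/(\alpha-1)\sim\varepsilon$. Hence $\delta^{-\alpha}(y\delta\xi-G(y\delta))$ has the same limit as in \eqref{mod}. The same concavity argument and \eqref{var} prove \eqref{near1}, and with it $I(n,t)\sim v_tJ_\alpha(x)$.
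\end{proof}

Case (ii) covers every upper deviation beyond the scale $t^{1/\alpha}$ of Theorem \ref{clt}, with no upper restriction on $n$. For $\alpha=2$, the substitution $\sigma=\tanh^2w$ gives
\[
x=w\coth w,\qquad J_2(x)=2x\log\cosh w-w^2 .
\]
After a change of normalization, this is the upper branch of the rate function found in \cite{dps} for Kingman's coalescent. Theorem \ref{ldp} shows that it governs every $\Lambda$-coalescent of index $2$.

\begin{remark}\label{lower}\rm
Suppose that $\Psi$ is regularly varying as above and $\Lambda\ne\delta_0$. Choose $y>0$ with $\Lambda([y,1))>0$. For large $b$, the mergers which remove at least $yb/2$ of $b$ blocks occur at a rate bounded away from $0$. Since $N_{t/2}/v_t$ converges, for each $x\in(0,1)$ a fixed number $j$ of such mergers during $(t/2,t]$ is enough to bring $N$ below $xv_t$. Hence $\PP(N_t\le xv_t)$ is at least a constant times $t^j$ for small $t$. The lower tail is therefore not exponentially small in $v_t$.
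\end{remark}

We finish with the explicit form of Theorem \ref{lil}.

\begin{theorem}
Under \eqref{power}, $\PP$-a.s.,
\[
\limsup_{t\downarrow0}\frac{N_t/v_t-1}{t^{1/\alpha}\,(\log\log(1/t))^{1-1/\alpha}}=a_*:=\frac\alpha{\alpha-1}\Big(\frac{(\alpha-1)c}{\alpha+1}\Big)^{1/\alpha}.
\]
For the Beta$(2-\alpha,\alpha)$-coalescent with $1<\alpha<2$, the constant is $\frac\alpha{\alpha-1}\Gamma(\alpha+2)^{-1/\alpha}$.
\end{theorem}

\begin{proof}
Let $\ell_t=\log\log(1/t)$ and, for $a>0$,
\[
n_a(t)=\big\lceil v_t\big(1+at^{1/\alpha}\ell_t^{1-1/\alpha}\big)\big\rceil .
\]
The rounding is negligible, because $v_tt^{1/\alpha}\to\infty$. Theorem \ref{ldp}(ii), \eqref{near1} and \eqref{vt} give
\[
I(n_a(t),t)\sim(a/a_*)^{\alpha/(\alpha-1)}\,\ell_t .
\]
By Theorem \ref{lil}, $\limsup_{t\downarrow0}I(N_t,t)/\ell_t=1$ a.s. Recall that $I(\cdot,t)$ is nondecreasing. If $a>a_*$, it follows that $N_t<n_a(t)$ for all small $t$. If $a<a_*$, it follows that $N_t>n_a(t)$ along a sequence $t\downarrow0$.
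\end{proof}

\end{document}
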